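# Approximability of Linear Dimension Reduction for Three or More Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $r$ linear features that best separate $K$ Gaussian classes with known parameters and unequal covariances. Two centered classes lead to an eigenvalue problem, while the multiclass case has been treated by local search since the 1970s. We prove that already for three centered classes, it is NP-hard to find features whose Bayes error is within an absolute *additive constant* of the optimum. The same instances rule out approximation schemes for mutual information, for the likelihood of heteroscedastic discriminant analysis, and for the pairwise Kullback–Leibler and Bhattacharyya criteria. We then determine how approximability depends on $K$. A spectral method approximates the likelihood within a factor $K+1$, and no efficient method achieves $K^{1-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, under the small-set expansion hypothesis, a constant number of classes suffices to make nearly perfect accuracy hard to distinguish from nearly zero accuracy.

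## 1 Motivation and Context

A standard way to reduce the dimension of labelled data is to fit a Gaussian to each class and then seek the linear map that keeps these Gaussians furthest apart (Fukunaga, 1990). When the covariances differ, the choice of map is a nonconvex problem. Guseman et al. (1975) studied it with the Bayes error as the objective. Kumar and Andreou (1998) and Cook and Forzani (2009) studied it with a likelihood objective, and Herrera-Esposito and Burge (2025) compare several pairwise divergences. These works compute their features by local optimization. To our knowledge, it has remained open whether, for a fixed number $K\ge3$ of classes, an efficient algorithm can find nearly optimal features under any of these criteria.

The obstacle to a lower bound is that *three centered classes amount, after whitening, to just two symmetric matrices*. A reduction must store a whole combinatorial instance in these matrices. It must also control arbitrary subspaces, which need not respect any preferred coordinates. To rule out approximation, it must do both while losing only a constant factor.

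In this work, we give such a reduction and answer the question negatively. We also identify the best achievable approximation factor for the likelihood, up to $K^{\epsilon}$, when $K$ is part of the input.

### 1.1 Related Works

**Solvable Cases.** For two centered classes, divergence-optimal features are generalized eigenvectors of the two covariances (Kadota and Shepp, 1967; Dwivedi et al., 2022). Chen and Kortje (2024) propose spectral methods for two classes with different means. For many classes with a common covariance, Hamsici and Martinez (2008) find the Bayes-optimal single feature by solving a convex problem for each ordering of the projected means.

**Hardness of Matrix Optimization.** When $r=1$ and the covariances are close, the likelihood is approximately a sum of $K$ squared quadratic forms. Maximizing such sums is a tensor norm problem, and tensor norms are NP-hard (Hillar and Lim, 2013). That route needs $K$ to grow, since systems of boundedly many quadratic equations are tractable (Grigoriev and Pasechnik, 2005). Briët et al. (2017) prove constant-factor hardness for quadratic optimization over unitary matrices, with no bound on the number of matrices that specify the objective.

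**Techniques.** Packing many matrices into the blocks of two self-adjoint ones is classical in questions of unitary equivalence (Kruglyak and Samoilenko, 1980). Our quantitative version uses second-order perturbation, in the spirit of the gadgets of Kempe et al. (2006). We control approximately commuting matrices through a spectral gap for conjugation, as in constructions of quantum expanders (Harrow, 2008). For many classes we use random gap amplification in the style of Berman and Schnitger (1992), and a moment argument of Pisier (2014); see also Lancien and Youssef (2023).

## 2 Preliminaries

### 2.1 Linear Encoders for Gaussian Classes

Let the label $y$ be uniform on $[K]=\{1,\dots,K\}$, and let $x\mid y=j$ have law $\mathcal N(\mu_j,\Sigma_j)$ on $\mathbb R^n$, with $\Sigma_j\succ0$. An *instance* consists of these parameters, given as rationals, and a target dimension $r$. It is *centered* if every $\mu_j=0$. Put $\Sigma_w=\frac1K\sum_j\Sigma_j$ and $\Sigma_b=\operatorname{Cov}(\mu_y)$.

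An *encoder* is a matrix $V\in\mathbb R^{n\times r}$ of rank $r$. Let $p_j^V$ be the density of $V^\top x$ in class $j$.

**Definition 2.1 (Criteria).** We consider maximizing each of the following.

1. (Bayes accuracy.) $\mathrm{Acc}(V)=\frac1K\int\max_jp_j^V$.
2. (Mutual information.) $\mathrm{MI}(V)=I(y;V^\top x)$.
3. (Likelihood.) $\mathrm{Lik}(V)=\log\det\big(V^\top(\Sigma_w+\Sigma_b)V\big)-\frac1K\sum_j\log\det(V^\top\Sigma_jV)$.
4. (Kullback–Leibler.) $\mathrm{KL}(V)=\sum_{j\ne k}D(p_j^V\,\|\,p_k^V)$.
5. (Bhattacharyya.) $\mathrm{Bh}(V)=-\sum_{j<k}\log\int(p_j^Vp_k^V)^{1/2}$.

Up to a positive affine transformation, $\mathrm{Lik}$ is the profile log-likelihood of Kumar and Andreou (1998) and Cook and Forzani (2009). Each criterion $\Phi$ depends only on the column space of $V$. We write $\Phi_\star$ for its maximum.

All projections below are orthogonal, and $Q^\perp=I-Q$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$.

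### 2.2 Known Results

**Fact 2.2** (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are an integer $d$ and a rational $\delta>0$ for which the following is NP-hard. Given an integer $k\le dm$ and an $m$-vertex graph of maximum degree at most $d$, distinguish maximum cut at least $k$ (YES) from maximum cut at most $k-\delta m$ (NO).

**Fact 2.3** (Property (T); Kazhdan, 1967). Let $g_1,\dots,g_6$ be the elementary generators of $\mathrm{SL}_3(\mathbb Z)$. There is a constant $\kappa$ such that, in every orthogonal representation, the squared distance from any vector $v$ to the invariant vectors is at most $\kappa\sum_i\|g_iv-v\|^2$.

**Fact 2.4** (Bhattiprolu et al., 2025). Fix $\rho>1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves the following problem. Given an integer $w\ge1$ and $A\in\mathbb Z^{m\times n}$ of rank $n$, distinguish whether $Av$ has at most $w$ nonzero entries for some real $v\neq0$ (YES), or at least $\rho w$ nonzero entries for every real $v\ne0$ (NO).

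**Fact 2.5** (Bandeira and van Handel, 2016, with Gaussian concentration). Let $X$ be a symmetric $n\times n$ matrix with independent entries $X_{ab}\sim\mathcal N(0,v_{ab})$ for $a\le b$. There is an absolute constant $C$ such that, for $p\ge\max\{1,\log n\}$,
$$(\mathbb E\|X\|^p)^{1/p}\le C\Big(\max_a\big(\textstyle\sum_bv_{ab}\big)^{1/2}+\big(p\max_{a,b}v_{ab}\big)^{1/2}\Big).$$

## 3 Inapproximability via a Three-Matrix Problem

When all covariances are close to the identity, every criterion in Definition 2.1 is governed by the Frobenius geometry of the projected covariances. This leads to the following problem.

**Definition 3.1 (Three-Matrix Problem with Gap $\gamma_0$).** The input consists of a rational $\theta\in[\gamma_0,1]$ and symmetric rational matrices $\Delta_1,\Delta_2,\Delta_3$ of size $n=2r$, with $\sum_j\Delta_j=0$ and $\|\Delta_j\|\le1$. For a projection $P$ of rank $r$, let
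$$e(P)=\frac1{3r}\sum_{j=1}^3\|P\Delta_jP\|_F^2 .$$
The task is to distinguish two cases.

1. (YES.) Some $P$ has $e(P)\ge\theta$, and its three norms $\|P\Delta_jP\|_F$ are equal.
2. (NO.) Every $P$ has $e(P)\le\theta-\gamma_0$.

The equal norms make the three projected classes equidistant, which allows one instance to serve all five criteria. We show that this problem is NP-hard for a constant $\gamma_0>0$, and deduce our main theorem.

**Theorem 3.2 (Inapproximability with Three Classes).** *Fix $K\ge3$. There is $\gamma>0$ such that, for each criterion $\Phi$ in Definition 2.1, both of the following tasks are NP-hard.*

1. *(Value.) Estimate $\Phi_\star$ to additive error $\gamma$.*
2. *(Encoder.) Find a rational $V$ with $\Phi(V)\ge\Phi_\star-\gamma$.*

*This holds on centered instances with $r=n/2$, $\|\Sigma_j-I\|\le r^{-1/2}$ and $\Phi_\star\le1$. In particular, unless $\mathrm P=\mathrm{NP}$, none of the criteria has an additive or multiplicative polynomial-time approximation scheme.*

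The proof is in Appendix A. Its first step finds seven orthogonal matrices such that any projection which nearly commutes with them is close to the indicator of a set of vertices. The constant in this statement does not depend on the number of vertices. We can therefore express Max-Cut using a bounded number of matrices, and pack these into three covariances at a constant loss.

Since the covariances in Theorem 3.2 tend to the identity, the hardness is not caused by poor conditioning. For centered classes and the criteria $\mathrm{Lik}$, $\mathrm{KL}$ and $\mathrm{Bh}$, the case $K=2$ is an eigenvalue problem, so three is the smallest number of classes for which the theorem can hold.

## 4 Generalization to Many Classes

We now ask which approximation factors can be achieved. The likelihood splits into terms that the classical spectral methods maximize one at a time. Let $\varphi(t)=t-1-\log t$.

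**Definition 4.1 (Spectral Candidates).** Change coordinates so that $\Sigma_w=I$. Let $V_0$ consist of $r$ leading eigenvectors of $\Sigma_b$. For $j\in[K]$, let $V_j$ consist of $r$ eigenvectors of $\Sigma_j$ whose eigenvalues have the largest values of $\varphi$.

**Proposition 4.2.** *Every instance satisfies $\max_{0\le j\le K}\mathrm{Lik}(V_j)\ge\mathrm{Lik}_\star/(K+1)$.*

*Proof.* Take $V^\top V=I$. Since $\frac1K\sum_j\operatorname{tr}(V^\top\Sigma_jV)=r$,
$$\mathrm{Lik}(V)=\log\det(I+V^\top\Sigma_bV)+\frac1K\sum_{j=1}^K\operatorname{tr}\varphi(V^\top\Sigma_jV).$$
All $K+1$ terms are nonnegative. By eigenvalue interlacing, $V_0$ maximizes the first. Jensen's inequality, applied in an eigenbasis of $V^\top\Sigma_jV$, gives $\operatorname{tr}\varphi(V^\top\Sigma_jV)\le\operatorname{tr}(V^\top\varphi(\Sigma_j)V)$. The right side is maximized by $V_j$, where equality holds. Thus each term is maximized by a candidate. At an optimal encoder, one of the terms is at least $\mathrm{Lik}_\star/(K+1)$. ∎

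For every fixed $K\ge3$, the likelihood therefore has a constant-factor approximation but, unless $\mathrm P=\mathrm{NP}$, no approximation scheme. For accuracy, any encoder is a $K$-approximation, because $\mathrm{Acc}\ge1/K$. Both factors have the optimal exponent.

**Theorem 4.3 (Growing Number of Classes).** *Fix $\epsilon\in(0,1/2)$, and consider centered instances with $r=1$ and with $K$ part of the input. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm does either of the following.*

1. *(Additive gap.) Distinguish $\mathrm{Acc}_\star\ge1-\epsilon$ from $\mathrm{Acc}_\star\le\epsilon$.*
2. *(Multiplicative gap.) Approximate $\mathrm{Lik}_\star$ or $\mathrm{Acc}_\star$ within a factor $K^{1-\epsilon}$.*

The proof, in Appendix B, uses polynomially many classes and nearly singular covariances. A hypothesis of Raghavendra and Steurer (2010) gives a large gap without either.

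**Assumption 4.4 (Small-Set Expansion).** For every $\zeta>0$ there is $\beta\in(0,1/2]$ for which the following is NP-hard. Given a symmetric stochastic $m\times m$ matrix $A$, distinguish two cases.

1. (YES.) Some set $S$ of size $\beta m$ has $\mathbf 1_S^\top A\mathbf 1_S\ge(1-\zeta)\beta m$.
2. (NO.) Every set $S$ of size $\beta m$ has $\mathbf 1_S^\top A\mathbf 1_S\le\zeta\beta m$.

**Theorem 4.5 (Large Fixed Number of Classes).** *Suppose Assumption 4.4 holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute $c>0$ such that, for every sufficiently large fixed $K$, no polynomial-time algorithm does either of the following, even on centered instances with $\|\Sigma_j-I\|=o(1)$.*

1. *(Additive gap.) Distinguish $\mathrm{Acc}_\star\ge1-1/K$ from $\mathrm{Acc}_\star\le K^{-1/5}$.*
2. *(Multiplicative gap.) Approximate $\mathrm{Lik}_\star$ within a factor $c\sqrt K$.*

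The proof is in Appendix C.

## 5 Conclusion

We showed that linear dimension reduction for three Gaussian classes admits no approximation scheme under five standard criteria, including the Bayes error, unless $\mathrm P=\mathrm{NP}$. When the number of classes grows, solving one eigenvalue problem per class is essentially optimal for the likelihood in the worst case.

Two quantitative questions remain. The constant in Theorem 3.2 is very small, and we do not know the exact threshold for three classes. For large fixed $K$, our bounds on the approximation factor for the likelihood leave a gap between $\sqrt K$ and $K$.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
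- P. Berman, G. Schnitger. On the complexity of approximating the independent set problem. *Inf. Comput.*, 1992.
- V. Bhattiprolu, V. Guruswami, E. Lee, X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. *FOCS*, 2025.
- J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.*, 2017.
- B. Chen, J. Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827, 2024.
- R. D. Cook, L. Forzani. Likelihood-based sufficient dimension reduction. *JASA*, 2009.
- A. Dwivedi, S. Wang, A. Tajer. Discriminant analysis under $f$-divergence measures. *Entropy*, 2022.
- K. Fukunaga. *Introduction to Statistical Pattern Recognition*. Academic Press, 2nd edition, 1990.
- D. Grigoriev, D. Pasechnik. Polynomial-time computing over quadratic maps I. *Comput. Complexity*, 2005.
- L. Guseman, B. Peters, H. Walker. On minimizing the probability of misclassification for linear feature selection. *Ann. Statist.*, 1975.
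- O. Hamsici, A. Martinez. Bayes optimality in linear discriminant analysis. *IEEE TPAMI*, 2008.
- A. Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.*, 2008.
- D. Herrera-Esposito, J. Burge. Supervised quadratic feature analysis. arXiv:2502.00168, 2025.
- C. Hillar, L.-H. Lim. Most tensor problems are NP-hard. *J. ACM*, 2013.
- T. Kadota, L. Shepp. On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Trans. Inf. Theory*, 1967.
- D. Kazhdan. Connection of the dual space of a group with the structure of its closed subgroups. *Funct. Anal. Appl.*, 1967.
- J. Kempe, A. Kitaev, O. Regev. The complexity of the local Hamiltonian problem. *SIAM J. Comput.*, 2006.
- S. Kruglyak, Yu. Samoilenko. Unitary equivalence of sets of self-adjoint operators. *Funct. Anal. Appl.*, 1980.
- N. Kumar, A. Andreou. Heteroscedastic discriminant analysis and reduced rank HMMs for improved speech recognition. *Speech Commun.*, 1998.
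- C. Lancien, P. Youssef. A note on quantum expanders. Preprint, 2023.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- G. Pisier. Random matrices and subexponential operator spaces. *Israel J. Math.*, 2014.
- P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. *STOC*, 2010.

# Appendix

Appendices A, B and C prove Theorems 3.2, 4.3 and 4.5, respectively. In each reduction we assume that the source instance is sufficiently large, since smaller instances can be solved directly.

## A Proof of Theorem 3.2

The proof has three stages.

1. We express Max-Cut as a problem about projections with a bounded number of diagonal blocks (Lemmas A.1 and A.2).
2. We remove the block constraint and obtain the three-matrix problem (Lemmas A.3 and A.4).
3. We express the five criteria in terms of $e(P)$ (Lemma A.5).

The constants $\lambda,\varepsilon,M,s$ below are chosen in that order. None depends on the graph.

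Let $(G,k)$ be an instance from Fact 2.2, with $m$ vertices. Choose a prime $p\in[m,2m]$, and put $N=p^2+p+1$ and $h=mN$. The group $\mathrm{SL}_3(\mathbb Z)$ maps onto $\mathrm{SL}_3(\mathbb F_p)$, so it acts 2-transitively on the $N$ points of the projective plane over $\mathbb F_p$. For $i\le6$, let $U_i=I_m\otimes\Pi_i$, where $\Pi_i$ is the permutation matrix of $g_i$ in this action.

Next take $m$ rows of a Sylvester Hadamard matrix whose order lies in $(N/2,N]$, and pad them with ones. This gives $\chi_1,\dots,\chi_m\in\{\pm1\}^N$ with $\|\chi_u-\chi_v\|^2\ge N$ for $u\ne v$. Let $U_7=\bigoplus_u\operatorname{diag}(\chi_u)$.

For $x\in\mathbb R^m$, put $S(x)=\operatorname{diag}(x)\otimes I_N$. Every $S(x)$ commutes with $U_1,\dots,U_7$. We first prove an approximate converse.

**Lemma A.1.** *There is an absolute constant $C$ such that, for every symmetric $h\times h$ matrix $S$ with $\|S\|\le1$, some $x\in[-1,1]^m$ satisfies*
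$$\|S-S(x)\|_F^2\le C\Big(m+\sum_{i=1}^7\|[U_i,S]\|_F^2\Big).$$

*Proof.* Let $\bar S$ be the average of the conjugates of $S$ under the finite group generated by $U_1,\dots,U_6$. This is the invariant matrix nearest to $S$. Fact 2.3, applied to the conjugation action, gives
$$\|S-\bar S\|_F^2\le\kappa\sum_{i\le6}\|[U_i,S]\|_F^2 .$$
Let $J=\mathbf 1\mathbf 1^\top/N$. By 2-transitivity, $\bar S=X\otimes(I-J)+Y\otimes J$ for some $m\times m$ matrices $X,Y$. Since $\|\bar S\|\le1$, both have norm at most one. Hence
$$\|\bar S-X\otimes I\|_F=\|Y-X\|_F\le2\sqrt m .$$
Let $x$ be the diagonal of $X$. Then
$$\|X\otimes I-S(x)\|_F^2=N\sum_{u\ne v}X_{uv}^2\le\sum_{u,v}X_{uv}^2\|\chi_u-\chi_v\|^2=\|[U_7,X\otimes I]\|_F^2 .$$
Finally, $\|[U_7,X\otimes I]\|_F\le\|[U_7,S]\|_F+2\|S-X\otimes I\|_F$. The triangle inequality combines these estimates into the claim. ∎

Greedily partition the edges of $G$ into $2d$ matchings. Let $T_i$ be the permutation matrix that swaps the endpoints of each edge of the $i$th matching, tensored with $I_N$. Then
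$$\sum_{i=1}^{2d}\|[T_i,S(x)]\|_F^2=2N\sum_{uv\in E(G)}(x_u-x_v)^2. \tag{1}$$
For $x\in\{\pm1\}^m$, this is $8N$ times the size of the cut defined by $x$. By convexity, it is at most $8N\operatorname{maxcut}(G)$ on $[-1,1]^m$.

Let $q=4d+16$, and let $\lambda$ be a positive integer. Define a symmetric matrix $W$, with $q\times q$ blocks of size $h$, by
$$W_{a,a+1}=\lambda I\ \ (a<q),\qquad W_{1,2i+2}=\lambda U_i\ \ (i\in[7]),\qquad W_{1,2i+1}=T_i\ \ (i\in[2d]).$$
All other blocks on or above the diagonal are zero. A *block projection* is a projection that is block diagonal with blocks of size $h$. For such a projection $Q$, put
$$\operatorname{cut}_W(Q)=\|Q^\perp WQ\|_F^2=\operatorname{cut}_W(Q^\perp).$$

**Lemma A.2.** *Let $\lambda$ be a sufficiently large constant, and put $\tau=\lambda^2(q+6)h+2Nk$. In the YES case, some block projection has $\operatorname{cut}_W(Q)\ge\tau$. In the NO case, every block projection has $\operatorname{cut}_W(Q)\le\tau-\delta h$.*

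*Proof.* Write $Q=\bigoplus_aQ_a$, and let $S_a=(-1)^{a-1}(2Q_a-I)$. These matrices are symmetric and orthogonal. Since $\operatorname{cut}_W(Q)=\frac18\|[W,2Q-I]\|_F^2$,
$$\operatorname{cut}_W(Q)=\frac14\sum_{a<b}\|S_aW_{ab}-(-1)^{b-a}W_{ab}S_b\|_F^2 .$$
The $q+6$ blocks that contain $\lambda$ have $b-a$ odd. The blocks $T_i$ have $b-a$ even. For orthogonal $O$, the parallelogram law gives $\|S_aO+OS_b\|_F^2=4h-\|S_aO-OS_b\|_F^2$. Therefore
$$\operatorname{cut}_W(Q)=\lambda^2(q+6)h-\frac{\lambda^2}4\mathcal E+\frac14\sum_{i=1}^{2d}\|S_1T_i-T_iS_{2i+1}\|_F^2, \tag{2}$$
where
$$\mathcal E=\sum_{a<q}\|S_a-S_{a+1}\|_F^2+\sum_{i=1}^7\|S_1U_i-U_iS_{2i+2}\|_F^2 .$$

In the YES case, take every $S_a=S(x)$, where $x\in\{\pm1\}^m$ is a maximum cut. Then $\mathcal E=0$, and (1) gives the claim.

For arbitrary $Q$, we have $\|S_a-S_1\|_F\le q\sqrt{\mathcal E}$ and hence $\|[U_i,S_1]\|_F\le(q+1)\sqrt{\mathcal E}$. By Lemma A.1, there is $x\in[-1,1]^m$ with $\|S_a-S(x)\|_F^2\le C_1(\mathcal E+m)$ for all $a$. Replace each $S_a$ in the last sum of (2) by $S(x)$. Each norm in that sum is at most $2\sqrt h$, both before and after the replacement. The last term of (2) therefore changes by at most $C_2\sqrt{h(\mathcal E+m)}$. Here $C_1$ and $C_2$ depend only on $d$. Moreover,
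$$C_2\sqrt{h(\mathcal E+m)}-\frac{\lambda^2}4\mathcal E\le\frac{C_2^2h}{\lambda^2}+\frac{\lambda^2m}4 .$$
Choose $\lambda^2\ge2C_2^2/\delta$. Since $h\ge m^3$, the right side is at most $\delta h$ for large $m$. In the NO case, (1) and (2) now give $\operatorname{cut}_W(Q)\le\tau-2\delta h+\delta h$. ∎

We next allow arbitrary projections. A commutator penalty keeps a projection close to block diagonal, and a small linear reward recovers the cut value at second order.

**Lemma A.3.** *Let $W$ be any symmetric matrix with $\ell\times\ell$ blocks of size $h$ and with zero diagonal blocks. Let $D=\bigoplus_{a=1}^\ell aI_h$, and let $F$ have blocks $F_{ab}=|a-b|W_{ab}$. For $0<\varepsilon\le1$, define*
$$f(P)=\varepsilon\langle F,P\rangle-\tfrac12\|[D,P]\|_F^2 .$$
*The following hold, with implied constants depending only on $\ell$ and a bound on $\|W\|$.*

1. *For every block projection $Q$, some projection $P$ of the same rank has $f(P)\ge\varepsilon^2\operatorname{cut}_W(Q)-O(\varepsilon^3h)$.*
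2. *For every projection $P$, some block projection $Q$ has $f(P)\le\varepsilon^2\operatorname{cut}_W(Q)+O(\varepsilon^3h)$.*

*Proof.* Let $P$ be a projection, $Q$ a block projection, and $Z=P-Q$. Put $W'=QWQ^\perp+Q^\perp WQ$, and define $F'$ from $F$ in the same way. Because $Q$ is block diagonal,
$$F'_{ab}=|a-b|W'_{ab},\qquad\sum_{a<b}\|W'_{ab}\|_F^2=\operatorname{cut}_W(Q).$$
The identity $P^2=P$ gives $QZQ=-QZ^2Q$ and $Q^\perp ZQ^\perp=Q^\perp Z^2Q^\perp$. The matrix $F-F'$ has zero diagonal blocks, so it is orthogonal to $Q$. It follows that
$$|\langle F-F',P\rangle|=|\langle F,QZQ+Q^\perp ZQ^\perp\rangle|\le\|F\|\,\|Z\|_F^2 .$$
Replacing $F$ by $F'$ and completing the square yields
$$f(P)=\varepsilon^2\operatorname{cut}_W(Q)-\sum_{a<b}\|(b-a)P_{ab}-\varepsilon W'_{ab}\|_F^2+O(\varepsilon\|P-Q\|_F^2). \tag{3}$$

For the first claim, let $X$ have blocks $X_{ab}=\varepsilon W'_{ab}/|a-b|$ for $a\ne b$, and $X_{aa}=0$. Then $X$ is symmetric, $\|X\|=O(\varepsilon)$, and $QXQ=Q^\perp XQ^\perp=0$. Let $P$ project onto the range of $(I+X)Q$. This range is the graph of the map $Y=Q^\perp XQ$ over the range of $Q$. In a basis adapted to $Q$,
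$$P=\begin{pmatrix}I\\Y\end{pmatrix}(I+Y^\top Y)^{-1}\begin{pmatrix}I&Y^\top\end{pmatrix}.$$
Thus $P$ has the same rank as $Q$, and $\|P-Q-X\|=O(\varepsilon^2)$. The sum in (3) is then $O(\varepsilon^4h)$, and the last term is $O(\varepsilon^3h)$.

For the second claim, we may assume $f(P)\ge0$. Write $P=P_0+X$, where $P_0$ is the block-diagonal part of $P$. Then
$$\tfrac12\|X\|_F^2\le\tfrac12\|[D,P]\|_F^2\le\varepsilon\|F\|_F\|X\|_F,$$
so $\|X\|_F^2=O(\varepsilon^2h)$. From $\operatorname{tr}P=\|P\|_F^2$ we get $\operatorname{tr}(P_0-P_0^2)=\|X\|_F^2$. The eigenvalues of $P_0$ lie in $[0,1]$. Rounding each to the nearer of $0$ and $1$, with ties rounded up, gives a block projection $Q$. Since $\min(t,1-t)^2\le t(1-t)$ on $[0,1]$, we have $\|P_0-Q\|_F^2\le\|X\|_F^2$. Hence $\|P-Q\|_F^2=O(\varepsilon^2h)$, and (3) gives the claim. ∎

We can now build the three matrices.

**Lemma A.4.** *The three-matrix problem is NP-hard for some constant $\gamma_0>0$.*

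*Proof.* Let $D,F,f$ be the objects of Lemma A.3 for $W\oplus W$. Let $\hat D,\hat F,\hat f$ be those for the direct sum of six copies of $W$. Then $\hat F=F\oplus F\oplus F$, and on each of these three summands $\hat D$ equals $D$ plus a multiple of the identity. Put $n=6qh$ and $r=3qh$. For a large integer $M$, define
$$B=MI+\frac{\varepsilon F-D^2}{6M},\qquad G_1=B+D,\quad G_2=B-D,\quad G_3=-2B,$$
and let $\Gamma_j=G_j\oplus G_{j+1}\oplus G_{j+2}$, with indices modulo 3. Then $\sum_j\Gamma_j=0$. In operator norm,
$$\sum_jG_j^2=6B^2+2D^2=6M^2I+2\varepsilon F+O(M^{-2}).$$
Every symmetric $\Gamma$ satisfies $\|P\Gamma P\|_F^2=\operatorname{tr}(P\Gamma^2)-\frac12\|[\Gamma,P]\|_F^2$. So for $P$ of rank $r$,
$$\sum_j\|P\Gamma_jP\|_F^2=6M^2r+2\varepsilon\langle\hat F,P\rangle-\frac12\sum_j\|[\Gamma_j,P]\|_F^2+O(h/M^2).$$

Split $P$ into $3\times3$ parts $P^{uv}$ according to the three summands, and consider their contributions to $\sum_j\|[\Gamma_j,P]\|_F^2$.

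- A diagonal part contributes $2\|[D,P^{uu}]\|_F^2+6\|[B,P^{uu}]\|_F^2$. The second term is $O(h/M^2)$.
- If $u\ne v$, some $\Gamma_j$ equals $G_3$ on summand $u$ and equals $G_1$ or $G_2$ on summand $v$. So $P^{uv}$ contributes at least $(3M-O(1))^2\|P^{uv}\|_F^2$. Its contribution to $2\|[\hat D,P]\|_F^2$ is at most $2(6q)^2\|P^{uv}\|_F^2$.

For large $M$, it follows that $\sum_j\|[\Gamma_j,P]\|_F^2\ge2\|[\hat D,P]\|_F^2$, and so
$$\sum_j\|P\Gamma_jP\|_F^2\le6M^2r+2\hat f(P)+O(h/M^2). \tag{4}$$
If $P=P'\oplus P'\oplus P'$, then (4) is an equality up to $O(h/M^2)$, and $\hat f(P)=3f(P')$. The three norms $\|P\Gamma_jP\|_F$ are then equal by cyclic symmetry.

In the YES case, take $Q$ from Lemma A.2. The block projection $Q\oplus Q^\perp$ has rank $qh$ and cut value at least $2\tau$. Apply the first part of Lemma A.3 to it to obtain $P'$. Then $P=P'\oplus P'\oplus P'$ has rank $r$, has three equal norms, and satisfies
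$$\sum_j\|P\Gamma_jP\|_F^2\ge6M^2r+12\varepsilon^2\tau-O(\varepsilon^3h+h/M^2).$$
In the NO case, every block projection for the six copies has cut value at most $6(\tau-\delta h)$. By (4) and the second part of Lemma A.3, every $P$ of rank $r$ satisfies
$$\sum_j\|P\Gamma_jP\|_F^2\le6M^2r+12\varepsilon^2(\tau-\delta h)+O(\varepsilon^3h+h/M^2).$$

Choose a small rational $\varepsilon$, and then a large $M$, so that both error terms are at most $\varepsilon^2\delta h$. Set
$$\Delta_j=\frac{\Gamma_j}{3M},\qquad\theta=\frac{6M^2r+12\varepsilon^2\tau-\varepsilon^2\delta h}{27M^2r},\qquad\gamma_0=\frac{10\varepsilon^2\delta}{81qM^2}.$$
For large $M$ we have $\|\Delta_j\|\le1$ and $\theta=\frac29+O(M^{-2})\in[\gamma_0,1]$. The two displayed bounds give the two cases of Definition 3.1. The construction is deterministic and takes polynomial time. ∎

It remains to pass to Gaussian classes. Put $\Delta_j=0$ for $3<j\le K$. For a rational $s\in(0,1/2]$, define a centered instance by
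$$\Sigma_j=I+\eta\Delta_j,\qquad\eta=s/\lceil\sqrt r\rceil .$$

**Lemma A.5.** *Let $P$ be the projection onto the column space of $V$. There are positive constants $c_\Phi$, depending only on $K$, such that*
$$\Phi(V)=c_\Phi s^2e(P)+O(s^4)+o(1)\quad\text{for }\Phi\in\{\mathrm{MI},\mathrm{Lik},\mathrm{KL},\mathrm{Bh}\},$$
$$\mathrm{Acc}(V)\le1/K+c_{\mathrm{Acc}}\,s\sqrt{e(P)}+O(s^2)+o(1).$$
*The last bound is an equality, up to the same errors, when the norms $\|P\Delta_jP\|_F$ for $j\le3$ are equal. The implied constants depend only on $K$. For fixed $s$, the terms $o(1)$ vanish as $r\to\infty$, uniformly over instances and encoders.*

*Proof.* Take $V^\top V=I$, and let $B_j=V^\top\Delta_jV$. Then $\sum_jB_j=0$, $\|B_j\|\le1$, and $\sum_j\|B_j\|_F^2=3re(P)$. Taylor expansion of the Gaussian formulas, with remainder $O(\eta^3r)=o(1)$, gives
$$\begin{aligned}
D(p_j^V\|p_k^V)&=\tfrac14\eta^2\|B_j-B_k\|_F^2+o(1),\\
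-\log\textstyle\int(p_j^Vp_k^V)^{1/2}&=\tfrac1{16}\eta^2\|B_j-B_k\|_F^2+o(1),\\
\mathrm{Lik}(V)&=\tfrac1{2K^2}\eta^2\textstyle\sum_{j<k}\|B_j-B_k\|_F^2+o(1).
\end{aligned}\tag{5}$$
Since $\sum_{j<k}\|B_j-B_k\|_F^2=3Kre(P)$, the claims for $\mathrm{Lik}$, $\mathrm{KL}$ and $\mathrm{Bh}$ follow.

Let $z$ have the standard Gaussian density $\phi$ on $\mathbb R^r$, and put
$$L_j=p_j^V(z)/\phi(z),\qquad Y_j=\tfrac\eta2(z^\top B_jz-\operatorname{tr}B_j).$$
Direct integration gives $\mathbb EL_j^2=\det(I-\eta^2B_j^2)^{-1/2}$ and $\mathbb E[L_jY_j]=\mathbb EY_j^2=\frac12\eta^2\|B_j\|_F^2$. Hence
$$\mathbb E(L_j-1-Y_j)^2=\det(I-\eta^2B_j^2)^{-1/2}-1-\tfrac12\eta^2\|B_j\|_F^2=O(s^4). \tag{6}$$

For mutual information, let $\bar p=\frac1K\sum_jp_j^V$. Then
$$\mathrm{MI}(V)=\frac1K\sum_jD(p_j^V\|\phi)-D(\bar p\|\phi)=\tfrac12\mathrm{Lik}(V)-D(\bar p\|\phi).$$
Since $\sum_jY_j=0$, equation (6) gives $0\le D(\bar p\|\phi)\le\chi^2(\bar p\|\phi)=O(s^4)$. This proves the claim for $\mathrm{MI}$.

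For accuracy, note that $\max_{j\le3}Y_j\ge0$ and that $Y_j=0$ for $j>3$. By (6),
$$K\,\mathrm{Acc}(V)=\mathbb E\max_jL_j=1+\mathbb E\max_{j\le3}Y_j+O(s^2).$$
Let $(Z_1,Z_2,Z_3)$ be a centered Gaussian vector with the covariance of $(Y_1,Y_2,Y_3)$. We claim that $\mathbb E\max_jY_j-\mathbb E\max_jZ_j\to0$ uniformly. Take any sequence of instances and encoders with $r\to\infty$, and pass to a subsequence on which this bounded covariance converges. After diagonalization, each fixed linear combination of the $Y_j$ is a sum of $r$ independent centered $\chi^2_1$ variables with coefficients $O(r^{-1/2})$. Lyapunov's theorem and the Cramér–Wold device show that the two vectors have the same limit law. Their second moments are bounded, so the expected maxima have the same limit. This proves the claim.

The range of three numbers is half the sum of their pairwise distances, and the law of $Z$ is symmetric. Therefore
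$$\mathbb E\max_jZ_j=\frac14\sum_{j<k\le3}\mathbb E|Z_j-Z_k|=\frac\eta{4\sqrt\pi}\sum_{j<k\le3}\|B_j-B_k\|_F\le\frac{3\eta\sqrt{3re(P)}}{4\sqrt\pi}.$$
The last step is the Cauchy–Schwarz inequality. Three vectors of equal norm that sum to zero are equidistant, so equality holds in that case. ∎

These lemmas give the theorem.

*Proof of Theorem 3.2.* Start from an instance of Lemma A.4, and form the Gaussian instance above. Compare the value that Lemma A.5 guarantees in the YES case with its upper bound for encoders that have $e(P)\le\theta-\gamma_0$. For accuracy, the difference is at least $c_{\mathrm{Acc}}s\gamma_0/2-O(s^2)-o(1)$, because $\sqrt\theta-\sqrt{\theta-\gamma_0}\ge\gamma_0/2$. For the other criteria, it is at least $c_\Phi s^2\gamma_0-O(s^4)-o(1)$.

Fix a sufficiently small $s$. For large $r$, we then have $\Phi_\star\le1$, and all five differences exceed $4\gamma$ for a constant $\gamma>0$. So we can compute from $\theta$ a rational $\alpha$ with two properties. In the YES case, $\Phi_\star\ge\alpha$. Whenever $e(P)\le\theta-\gamma_0$, we have $\Phi(V)\le\alpha-3\gamma$.

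An estimate of $\Phi_\star$ within $\gamma$ therefore distinguishes the two cases. Likewise, an encoder within $\gamma$ of the optimum has $e(P)>\theta-\gamma_0$ exactly in the YES case. This condition can be checked in rational arithmetic, using $P=V(V^\top V)^{-1}V^\top$. ∎

## B Proof of Theorem 4.3

Fix an integer $\rho\ge2$. Let $(A,w)$ be an instance from Fact 2.4, of bit length $L$, and put $K=L^{3\rho}$. Let $a$ be either a constant in $(0,1)$ or $L^{-3}$. Asymptotic notation refers to $L\to\infty$.

Choose a dyadic probability $p$ with $(1-p)^w=(1+o(1))a$. Let $R_1=[m]$. For $2\le j\le K$, let $R_j$ contain each element of $[m]$ independently with probability $p$. Let $A_j$ consist of the rows of $A$ indexed by $R_j$. Define a centered instance with $r=1$ by
$$\Sigma_j=A_j^\top A_j+\xi_jI,\qquad\xi_j=K^{-4(K^2+j)}.$$
It has polynomial size. With $\Lambda=4K^2\log K$, we have $\Lambda\le\log(1/\xi_j)\le2\Lambda$.

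**Lemma B.1.** *Let $b=\lceil7Ka^\rho\rceil+2m$. The following hold with probability $1-o(1)$.*

1. *(YES.) $\mathrm{Acc}_\star\ge(1-o(1))a$ and $\mathrm{Lik}_\star\ge(1-o(1))a\Lambda-O(L^2)$.*
2. *(NO.) $\mathrm{Acc}_\star\le(b+O(L^2))/K$ and $\mathrm{Lik}_\star\le2b\Lambda/K+O(L^2)$.*

*Proof.* Put $H=1+\|A\|_F^2$ and $\sigma=H^{-n}/K$, so that $\log(H/\sigma)=O(L^2)$. If a set of rows of $A$ has rank $n$, its Gram matrix has determinant at least one and norm at most $H$. Its least eigenvalue is therefore at least $H^{-n}$.

For a unit vector $v$, let $t_j=v^\top\Sigma_jv$, and let $\bar t$ be the average of these variances. Then $t_j\le H$ and $\mathrm{Lik}(v)=\frac1K\sum_j\log(\bar t/t_j)$. Because $R_1=[m]$, we also have $\bar t\ge\sigma$.

In the YES case, fix a unit $v$ for which $Av$ has at most $w$ nonzero entries. Each random $R_j$ misses these entries with probability at least $(1-o(1))a$. Since $Ka\to\infty$, with high probability at least $(1-o(1))Ka$ classes have $t_j=\xi_j$. This gives the bound on $\mathrm{Lik}_\star$. For accuracy, predict class $j$ when $|v^\top x|\in[\sqrt{\xi_j}/K,\,K\sqrt{\xi_j})$. These intervals are disjoint, and each class with $t_j=\xi_j$ is predicted correctly with probability $1-O(1/K)$.

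In the NO case, fix a subset of $[m]$ of size at least $\rho w$. The number of sets $R_j$ that miss it has mean at most $b/6$. By the Chernoff bound, that number reaches $b$ with probability at most $2^{-b}\le4^{-m}$. Take a union bound over the at most $2^m$ subsets. With high probability, no $v\neq0$ lies in the kernels of $b$ of the matrices $A_j$.

Thus any $b$ of these matrices jointly have rank $n$, and the corresponding variances sum to at least $H^{-n}$. So for every unit $v$, fewer than $b$ classes have $t_j<\sigma$. This gives the bound on $\mathrm{Lik}_\star$. These classes contribute at most $b$ to $\int\max_jp_j^v$. The remaining classes contribute at most
$$\int\sup_{\sigma\le t\le H}\frac{e^{-z^2/2t}}{\sqrt{2\pi t}}\,dz=1+\frac{\log(H/\sigma)}{\sqrt{2\pi e}}=O(L^2),$$
where the supremum is attained at the point of $[\sigma,H]$ nearest to $z^2$. ∎

*Proof of Theorem 4.3.* For the additive gap, take $a=1-\epsilon/2$, and choose $\rho$ with $7a^\rho<\epsilon/2$. Lemma B.1 gives $\mathrm{Acc}_\star\ge1-\epsilon$ in the YES case and $\mathrm{Acc}_\star\le\epsilon$ in the NO case.

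For the multiplicative gap, take $a=L^{-3}$ and $\rho\ge2/\epsilon$. Then $b=O(L)$. The ratio between the YES and NO bounds is $\Omega(K/L^5)$ for accuracy and $\Omega(K/L^4)$ for the likelihood. Both exceed $K^{1-\epsilon}$ for large $L$, since $K^\epsilon\ge L^6$. Fact 2.4 completes the proof. ∎

## C Proof of Theorem 4.5

Take an instance $A$ from Assumption 4.4 with $\zeta=1/K$. Put $n=m^2$, $r=\beta n$ and $\tilde A=A\otimes(\mathbf 1\mathbf 1^\top/m)$. The matrix $\tilde A$ is stochastic, with entries at most $1/m$.

Let $\Delta_1,\dots,\Delta_K$ be independent symmetric matrices whose entries on and above the diagonal are independent with laws $\mathcal N(0,\tilde A_{ab})$. With $p=2\lceil\log n\rceil$, Fact 2.5 gives $\mathbb E\|\Delta_j\|^p\le C^p$ for an absolute constant $C$. In particular, $\max_j\|\Delta_j\|\le2C$ with probability $1-o(1)$.

**Lemma C.1.** *In the NO case, with probability at least $0.9$, every projection $P$ of rank $r$ satisfies*
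$$\frac1K\sum_j\|P\Delta_jP\|_F^2=O(r/\sqrt K),$$
*with an absolute implied constant.*

*Proof.* We first bound the expectation for a fixed $P$. Let $x$ be the diagonal of $P$, and let $\bar x\in[0,1]^m$ be its average over the second tensor factor. Expanding the trace gives
$$\mathbb E\|P\Delta_jP\|_F^2\le x^\top\tilde Ax+\sum_{a,b}\tilde A_{ab}P_{ab}^2\le m\,\bar x^\top A\bar x+r/m .$$
The entries of $\bar x$ sum to $\beta m$, so $\bar x$ is a convex combination of indicators of sets of that size. Any two such sets lie in a common set of size $2\beta m$. Hence $\bar x^\top A\bar x\le\max_{|T|=2\beta m}\mathbf 1_T^\top A\mathbf 1_T$. A random half of $T$ contains any given pair of its elements with probability at least $1/6$, so this maximum is at most $6\zeta\beta m$. The expectation is therefore $O(r/K)$.

We next bound the deviation, uniformly in $P$. Let $Z=\sum_j(\Delta_j\otimes\Delta_j-\mathbb E\,\Delta_j\otimes\Delta_j)$. Since
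$$\|P\Delta_jP\|_F^2=\langle\operatorname{vec}P,(\Delta_j\otimes\Delta_j)\operatorname{vec}P\rangle$$
and $\|P\|_F^2=r$, it suffices by Markov's inequality to show that $\mathbb E\|Z\|=O(\sqrt K)$.

We follow Pisier (2014). Let $\Delta'_j$ be independent copies. The matrices $X_j=(\Delta_j+\Delta_j')/\sqrt2$ and $Y_j=(\Delta_j-\Delta_j')/\sqrt2$ are again independent copies, and
$$\Delta_j\otimes\Delta_j-\Delta'_j\otimes\Delta'_j=X_j\otimes Y_j+Y_j\otimes X_j .$$
By Jensen's inequality and the triangle inequality for the Schatten $p$-norm,
$$\mathbb E\operatorname{tr}Z^p\le2^p\,\mathbb E\operatorname{tr}\Big(\sum_jX_j\otimes Y_j\Big)^p=2^p\sum_{j_1,\dots,j_p}\big(\mathbb E\operatorname{tr}\Delta_{j_1}\cdots\Delta_{j_p}\big)^2 .$$
Each expectation in the last sum is nonnegative by Wick's formula, and is at most $\mathbb E\operatorname{tr}\Delta_1^p$ by Hölder's inequality. These expectations add up to $\mathbb E\operatorname{tr}(\sum_j\Delta_j)^p=K^{p/2}\,\mathbb E\operatorname{tr}\Delta_1^p$. Hence $\mathbb E\operatorname{tr}Z^p\le2^pK^{p/2}n^2C^{2p}$. Taking $p$th roots gives $\mathbb E\|Z\|=O(\sqrt K)$. ∎

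*Proof of Theorem 4.5.* Define a centered instance by $\Sigma_j=I+\eta\Delta_j$, where $\eta^2=32(\log K)/r$. We work on the event $\max_j\|\Delta_j\|\le2C$. Rounding the entries of $\Sigma_j$ to polynomially many bits changes the criteria by $o(1)$, uniformly in $V$. The expansions (5) apply to $B_j=V^\top\Delta_jV$ for orthonormal $V$, since they use only $\|B_j\|=O(1)$ and $\eta^3r=o(1)$.

In the YES case, let $V$ select the coordinates in $S\times[m]$. For $j\ne k$, the quantity $\|B_j-B_k\|_F^2$ has mean at least $2(1-\zeta)r$ and variance $O(r/m)$. With probability $1-o(1)$, it is at least $r$ for all pairs. By (5), $\mathrm{Lik}(V)\ge4\log K$, and every pair satisfies $\int(p_j^Vp_k^V)^{1/2}\le(1+o(1))K^{-2}$. Thus
$$1-\mathrm{Acc}(V)\le\frac1K\sum_{j<k}\int\min(p_j^V,p_k^V)\le\frac1K .$$

In the NO case, let $\phi$ be the standard Gaussian density on $\mathbb R^r$. By Lemma C.1, every orthonormal $V$ satisfies
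$$\frac1K\sum_jD(p_j^V\|\phi)=\frac{\eta^2}{4K}\sum_j\|B_j\|_F^2+o(1)=O\Big(\frac{\log K}{\sqrt K}\Big).$$
The left side is at least $\mathrm{MI}(V)$. It is also at least $\frac12\mathrm{Lik}(V)$, which it exceeds by $D(\mathcal N(0,V^\top\Sigma_wV)\,\|\,\phi)$. So $\mathrm{Lik}_\star=O(\log K/\sqrt K)$. Pinsker's inequality gives
$$\mathrm{Acc}(V)\le\frac1K+\sqrt{\mathrm{MI}(V)/2}\le K^{-1/5}$$
for large $K$.

The reduction succeeds with probability at least $0.8$ in each case. An algorithm for either task in the theorem would therefore solve the problem of Assumption 4.4 in randomized polynomial time. ∎
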